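# The Trade-off between Overlap and Size in Convex Decompositions of Chance Constraints with Random Right-hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the chance-constrained program (CCP) with an $m$-dimensional random right-hand side of finite support. Lv, Chen, Dai and Tong showed that nonlinear if-then constraints remove all overlap from its search tree, and proposed linear techniques that remove part of it. We determine how far linear techniques can go in *complete* trees, which solve the CCP for every objective and all deterministic constraints. The leaves may have arbitrary convex relaxations. The overlap degree is the largest number of these relaxations whose projections onto the right-hand-side space share an interior point.

With unlimited overlap, the minimum number of leaves is the number $N$ of efficient points. For fixed $m\ge2$ and $t\ge1$, we prove that restricting the degree to $t$ makes the worst-case minimum $N^{\Theta(1+m/\log(2t))}$. Thus overlap exponential in $m$ is necessary and sufficient for an exponent bounded independently of $m$. For a family with $2r$ rows and a classic tree with $r$ leaves, the minimum is $\Theta(t\,2^{r/t})$ for all $t\le r$. Finally, we give instances with a fixed objective on which dominance-based branching is exponentially better than branching into convex regions, when each region is bounded using the joint mixing hull with its implied fixings and variable bounds.

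## 1 Introduction

A chance-constrained program with random right-hand side has the form

$$\min\{c^\top x:\ \mathbb P\{Tx\ge\xi\}\ge1-\epsilon,\ x\in\mathcal X\}.\tag{CCP}$$

Here $\mathcal X$ is a polyhedron, $T$ has $m$ rows, $\epsilon\in(0,1)$, and $\xi$ takes the values $\xi^1,\dots,\xi^n\in\mathbb R^m_+$ with probabilities $p_1,\dots,p_n$. With $v=Tx$, the chance constraint is usually modeled by [16, 12]

$$v\ge\xi^i(1-z_i)\ \ \forall i\in[n],\qquad \sum_{i=1}^n p_iz_i\le\epsilon,\qquad v\in\mathbb R^m_+,\ z\in\{0,1\}^n.\tag{1}$$

Lv et al. [13] observed that branching on $z$ creates overlapping subproblems. They showed that the constraints

$$z_i=1\ \Rightarrow\ v\not\ge\xi^i\qquad\forall i\in[n]\tag{2}$$

remove the overlap. Since (2) is nonconvex, their algorithm enforces only linear consequences of it. In particular, their *dominance-based branching* fixes $z_i=0$ for all $\xi^i\le\xi^j$ in the branch $z_j=0$, and $z_i=1$ for all $\xi^i\ge\xi^j$ in the branch $z_j=1$. Some overlap remains. When a scenario consists of one inequality, reversing that inequality removes the overlap [15]. For several rows, one can partition the $v$ space instead [4]. The cost of removing overlap by linear constraints is not quantified in [13].

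Related questions have been studied in geometry and complexity theory. Kaplan et al. [9] showed that, for fixed $m\ge2$, a union of $N$ translates of $\mathbb R^m_+$ can be partitioned into $O(N^{\lfloor m/2\rfloor})$ boxes; see also Lacour et al. [11]. Chazelle [3] proved a quadratic lower bound for convex partitions of polyhedra in $\mathbb R^3$. Covers of bounded multiplicity were studied for combinatorial rectangles by Karchmer et al. [10] and for subcubes by Filmus et al. [8]. Lower bounds for trees with general integer disjunctions appear in [5, 6]. To our knowledge, none of these works determines the cost of bounded overlap when the pieces are arbitrary convex sets.

### 1.1 Contributions and outline

We first consider trees that solve (CCP) for all $c$, $T$ and $\mathcal X$. This setting fits the overlap reductions of [13], which use only (1) and (2). We allow any branching, cuts and auxiliary variables, provided that the leaves have convex relaxations. Overlap is measured on the projections of these relaxations.

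- **A fixed number of rows.** Let $\alpha(m,t)$ be the worst-case exponent, in the number of efficient points, of the minimum number of leaves under overlap degree at most $t$. Our main result (Theorem 4.2) is
$$\alpha(m,t)=\Theta\Big(1+\frac m{\log(2t)}\Big)\qquad(m\ge2,\ t\ge1).$$
The lower bound persists when size is compared with that of a classic variable-branching tree. Even a degree polynomial in $m$ leaves an exponent of order at least $m/\log m$.

- **A growing number of rows.** For a family with $2r$ rows and a classic tree with $r$ leaves, we find the minimum size within a factor of $2\mathrm e$ for every $t\le r$ (Theorem 3.4). On this family, no complete tree of polynomial size reduces the overlap degree of classic branching by more than a factor $O(\log r)$.

- **A fixed objective.** We give instances on which dominance-based branching with mixing inequalities has $3rL+2$ leaves, while branching into convex regions needs $(L+1)^{r-1}$ leaves (Theorem 5.1). This holds when each region is bounded using any cuts valid for (1) and (2) under its implied fixings and variable bounds.

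Section 2 introduces the model and the hard instances. Section 3 proves the lower bounds, and Section 4 gives a construction that matches them up to a constant factor in the exponent. Section 5 treats a fixed objective, and Section 6 concludes.

### 1.2 Notations and assumptions

We write $[n]=\{1,\dots,n\}$, $\mathbf e_k$ for the $k$-th unit vector, and $\mathcal K(u)=u+\mathbb R^m_+$. A point $v$ *satisfies* scenario $i$ if $v\ge\xi^i$ and *violates* it otherwise. Let

$$Z=\{v\in\mathbb R^m:\ \mathbb P\{v\ge\xi\}\ge1-\epsilon\}.$$

The minimal points of $Z$ are its *efficient points* [14]. They form a finite set $E$, and $Z=\bigcup_{u\in E}\mathcal K(u)$. We put $N=|E|$. A *subcube* of $\{0,1\}^m$ is a set obtained by fixing some coordinates.

## 2 Overlaps in complete search trees

In this section, we first express the overlap of a tree as a property of a cover of $Z$. We then introduce the instances used for the lower bounds.

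### 2.1 Convex decompositions

Consider a finite search tree whose leaves have convex relaxations, with projections $P_1,\dots,P_S$ onto the $v$ space. We call it *complete* if $P_1\cup\dots\cup P_S=Z$. In that case, minimizing $c^\top x$ over $\{x\in\mathcal X:Tx\in P_l\}$ for each $l$ solves (CCP). Conversely, a tree that works for all data must be complete, as one sees by taking $T=I$ and $\mathcal X$ a single point.

A finite family of convex sets with union $Z$ is a *decomposition*. Every decomposition can be viewed as a complete tree with one multiway branching. Its *overlap degree* is the largest number of members whose interiors have a common point. Shared boundaries are therefore not counted as overlap. Let $S_t(Z)$ be the minimum size of a decomposition of degree at most $t$.

**Proposition 2.1.** *With no restriction on the degree, the minimum size of a decomposition is $N$.*

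*Proof.* The orthants $\mathcal K(u)$, $u\in E$, form a decomposition. Each $u\in E$ lies in only one of these closed sets, so $Z$ coincides with $\mathcal K(u)$ near $u$. If a convex subset of $Z$ contains $u$ and $v$, then $u+\lambda(v-u)\in\mathcal K(u)$ for small $\lambda>0$, and hence $v\ge u$. Such a subset contains no second efficient point. ∎

The next lemma allows us to work with polyhedra.

**Lemma 2.2.** *Every decomposition of degree at most $t$ can be replaced by one that consists of polyhedra, has degree at most $t$, and is no larger.*

*Proof.* Discard the members with empty interior and take the closures of the others. The discarded members lie in finitely many hyperplanes, and $Z$ is the closure of its interior. Hence the union is still $Z$, and the remaining interiors are unchanged.

Fix a member $P$, and consider the following finitely many open convex sets:

- the nonempty intersections of the interiors of $t$ other members;
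- the sets $\{v:v_{k(u)}<u_{k(u)}\ \forall u\in E\}$ for maps $k:E\to[m]$, whose union is $\mathbb R^m\setminus Z$.

Each is disjoint from the interior of $P$, so some closed halfspace contains $P$ and misses it. Replace $P$ by the intersection of these halfspaces. This polyhedron lies between $P$ and $Z$, and the degree remains at most $t$. Repeat for each member in turn. ∎

### 2.2 Staircase instances

Let $m\ge2$, $r=\lfloor m/2\rfloor$ and $\epsilon\in(0,1/2]$. Choose integers $L\ge1$ and $s\in[r]$ with $rL\ge2s$. Give probability $\epsilon/(rL-s)$ to each of the scenarios

$$\xi^{b,j}=j\,\mathbf e_{2b-1}+(L+1-j)\,\mathbf e_{2b},\qquad b\in[r],\ j\in[L],$$

and put the remaining probability on $\mathbf 0$. We call rows $2b-1$ and $2b$ *block* $b$. This configuration of points is also used in [11, Section 3.2]. The resulting set $Z(r,L,s)$ consists of the points that satisfy at least $s$ of the $rL$ nonzero scenarios.

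**Proposition 2.3.** *Classic variable branching on (1) has a complete tree for $Z(r,L,s)$ with $\binom{rL}s$ leaves. In particular, $N\le(rL)^s$. For $s=1$ we have $N=rL$.*

*Proof.* Branch on the variables of the nonzero scenarios in a fixed order. Stop once $s$ of them are $0$ or $rL-s$ of them are $1$. In the second case, the knapsack constraint forces the other $s$ to be $0$ in the linear programming (LP) relaxation. The leaves therefore correspond to the sets of $s$ nonzero scenarios. The relaxation of a leaf projects onto the points satisfying those scenarios, so the tree is complete.

The bound on $N$ follows from Proposition 2.1. For $s=1$, the efficient points are the $rL$ pairwise incomparable nonzero scenarios. ∎

Adding (2) makes the leaves of this tree pairwise disjoint without increasing their number. With linear constraints alone, a direct construction is much larger.

**Proposition 2.4.** *For $t\in[r]$, we have $S_t(Z(r,L,1))\le t\big((L+1)^{\lceil r/t\rceil}-1\big)$.*

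*Proof.* In the plane of one block, the points satisfying a scenario of that block split into $L$ vertical boxes. The rest of $\mathbb R^2_+$ splits into $L+1$ boxes.

For a group of $g$ blocks, classify points by the first block of the group in which they satisfy a scenario. This partitions the union of the group's orthants into $\sum_{b=1}^g(L+1)^{b-1}L=(L+1)^g-1$ boxes. Apply this construction to $t$ groups of at most $\lceil r/t\rceil$ blocks each. ∎

## 3 Lower bounds under bounded overlap

In this section, we first show that every polyhedron looks like a subcube on a suitable small box. We then use many such boxes to bound $S_t$ in fixed dimension, and a single box to bound it in growing dimension.

### 3.1 From polyhedra to subcubes

For $w\in\mathbb R^m$, $y\in\{0,1\}^m$ and $\delta>0$, define

$$w(y)=w+\sum_{k=1}^m(2y_k-1)\,\delta^k\,\mathbf e_k.$$

This is the usual lexicographic perturbation; see, e.g., [7]. The *trace* of a polyhedron $P$ at $w$ is $\{y:w(y)\in P\}$.

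**Lemma 3.1.** *Let $P$ be a polyhedron and let $w\ne w'$. For all sufficiently small $\delta$, the following hold.*

1. *The trace of $P$ at $w$ is empty or a subcube. Every $w(y)\in P$ lies in the interior of $P$.*
2. *Suppose that the traces at $w$ and $w'$ are nonempty, and let $k$ be the last index with $w_k\ne w'_k$. Then the two traces cannot both fix $y_k$ to the same value.*

*Proof.* Let $a^\top v\ge a_0$, with $a\neq\mathbf 0$, be a defining inequality of $P$. If it is not tight at $w$, its slack at every $w(y)$ has the same sign as at $w$. If it is tight and its first nonzero coefficient is $a_k$, its slack at $w(y)$ has the sign of $a_k(2y_k-1)$. Thus no slack vanishes. Each inequality accepts all $y$, rejects all $y$, or fixes one coordinate. This proves the first claim.

For the second claim, nonempty traces imply $w,w'\in P$. Suppose that both traces fix $y_k=1$. Then some inequality tight at $w$ has first nonzero coefficient $a_k>0$. Its coefficients before $k$ vanish, and $w$ and $w'$ agree after $k$. Therefore

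$$0\le a^\top(w'-w)=a_k(w'_k-w_k),$$

so $w'_k\ge w_k$. Exchanging $w$ and $w'$ gives $w_k\ge w'_k$, a contradiction. The case $y_k=0$ is symmetric. ∎

We will also use truncated inclusion–exclusion, as in [10]. Let $R_1,\dots,R_S$ be indicator functions of sets such that no point lies in more than $t$ of them. The indicator of the complement of their union is

$$\prod_{l=1}^S(1-R_l)=\sum_{I\subseteq[S],\ |I|\le t}(-1)^{|I|}\prod_{l\in I}R_l.\tag{3}$$

### 3.2 A fixed number of rows

Let $d_t(r,s)$ be the least $d$ for which $\{y\in\{0,1\}^r:\sum_by_b\ge s\}$ is a union of subcubes such that each subcube fixes at most $d$ coordinates and each point lies in at most $t$ subcubes. Note that $s\le d_t(r,s)\le r$. The next theorem turns this Boolean quantity into an exponent.

**Theorem 3.2.** *Let $d=d_t(r,s)$. Then*

$$S_t(Z(r,L,s))\ \ge\ \frac{L^d}{2^d\binom rd}\ \ge\ \frac{L^d}{3^r}.$$

*Proof.* By Lemma 2.2, consider a decomposition into $S$ polyhedra with degree at most $t$. For $\mathbf j\in[L]^r$, let $w^{\mathbf j}$ equal $(j_b+\frac12,\ L+1-j_b)$ in block $b$. If $m$ is odd, set its last coordinate to $1$. Choose $\delta<1/2$ small enough for Lemma 3.1 to apply to all these points and polyhedra.

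The point $w^{\mathbf j}(y)$ satisfies $\xi^{b,i}$ if and only if $i=j_b$ and $y_{2b}=1$. Consequently,

$$w^{\mathbf j}(y)\in Z(r,L,s)\iff y_2+y_4+\dots+y_{2r}\ge s.$$

Restrict the traces at $w^{\mathbf j}$ to the vectors $y$ whose odd coordinates equal $1$. The nonempty restrictions are subcubes of $\{0,1\}^r$, and their union is the set of vectors with at least $s$ ones. By the first part of Lemma 3.1, each vector lies in at most $t$ of them. Hence some member $P$ has a nonempty trace that fixes at least $d$ even coordinates.

Choose such a $P$ and a set $D\subseteq[r]$ of size $d$ such that its trace fixes $y_{2b}$ for all $b\in D$. *Label* $\mathbf j$ with $P$, $D$ and these $d$ fixed values. There are at most $S\binom rd2^d$ labels.

Suppose that $\mathbf j\ne\mathbf j'$ have the same label and agree outside $D$. The last block $b$ in which they differ belongs to $D$. The last coordinate in which $w^{\mathbf j}$ and $w^{\mathbf j'}$ differ is then $2b$. Both traces of $P$ fix $y_{2b}$ to the same value, contradicting the second part of Lemma 3.1.

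Each label is therefore used at most $L^{r-d}$ times, which gives $L^r\le S\binom rd2^dL^{r-d}$. Finally, $\binom rd2^d\le3^r$ by the binomial theorem. ∎

It remains to estimate $d_t(r,s)$. The second bound below stays linear in $r$ even when $t$ is exponential in $s$. This is the source of the logarithm in our main result.

**Lemma 3.3.** *We have $d_t(r,1)\ge\lceil r/t\rceil$ and $d_t(r,s)\ge r/(\mathrm e\,t^{1/s})$.*

*Proof.* Take a family of subcubes attaining $d=d_t(r,s)$. Their indicators are polynomials of degree at most $d$. If $s=1$, then (3) represents $\prod_{b=1}^r(1-y_b)$ on $\{0,1\}^r$ by a polynomial of degree at most $td$. Uniqueness of the multilinear representation gives $td\ge r$.

For general $s$, choose for each $A\subseteq[r]$ of size $s$ a subcube $R_A$ of the family that contains the incidence vector of $A$. It fixes every coordinate in $A$ to $1$, since otherwise it would contain a vector with $s-1$ ones. It fixes at most $d-s$ further coordinates, all to $0$. In particular, the subcubes $R_A$ are distinct.

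Draw the coordinates of $y$ independently, each equal to $1$ with probability $s/d$. The expected number of subcubes $R_A$ containing $y$ is at most $t$. Thus

$$t\ \ge\ \binom rs\Big(\frac sd\Big)^s\Big(1-\frac sd\Big)^{d-s}\ \ge\ \Big(\frac rs\Big)^s\Big(\frac sd\Big)^s\mathrm e^{-s}=\Big(\frac r{\mathrm ed}\Big)^s.$$

Here we used $(1+\frac s{d-s})^{d-s}\le\mathrm e^s$ if $d>s$, and the convention $0^0=1$ if $d=s$. ∎

Together with Proposition 2.4, these results give $S_t(Z(r,L,1))=\Theta(L^{\lceil r/t\rceil})$ for fixed $r$ and $t\in[r]$.

### 3.3 A growing number of rows

Now let $m=2r$ and $L=s=1$. The nonzero scenarios are $\mathbf e_{2b-1}+\mathbf e_{2b}$, $b\in[r]$. The classic tree has $r$ leaves and overlap degree $r$. Lemma 3.1 lets us apply the rank argument of [10] to arbitrary convex pieces.

**Theorem 3.4.** *For $r\ge2$ and $t\in[r]$,*

$$\frac t{\mathrm e}\,2^{r/t}\ \le\ S_t(Z(r,1,1))\ \le\ 2t\,2^{r/t}.$$

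*Proof.* The upper bound follows from Proposition 2.4. For the lower bound, take a decomposition into $S$ polyhedra with degree at most $t$, and consider its traces at $w=(1,\dots,1)$. The indicator of $w(y)\notin Z(r,1,1)$ is $\prod_{b=1}^r(1-y_{2b-1}y_{2b})$.

View this function as a matrix, with rows indexed by the odd coordinates of $y$ and columns by the even ones. It is the $r$-th Kronecker power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, so its rank is $2^r$.

Apply (3) to the traces. Every product on its right-hand side is zero or the indicator of a subcube, and so has rank at most one. Since $S\ge r\ge t$ by Proposition 2.1,

$$2^r\le\sum_{i=0}^t\binom Si\le\Big(\frac{\mathrm eS}t\Big)^t.\qquad∎$$

**Remark 3.5.** A complete tree with $S$ leaves for this instance has overlap degree at least $r/\log_2(\mathrm eS)$. At polynomial size, linear techniques can therefore lower the degree only from $r$ to order $r/\log r$. The nonlinear constraints (2) remove the overlap with just $r$ leaves.

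## 4 The trade-off in fixed dimension

In this section, we first construct a decomposition of bounded degree for every $Z$. We then combine it with Theorem 3.2.

### 4.1 A decomposition with bounded overlap

The construction adapts multidimensional divide-and-conquer [1], with the large branching factors used for range searching in [2]. Fix an integer $h\ge1$, and put

$$q=\lceil m/h\rceil,\qquad B=\lfloor qN^{1/h}\rfloor+1.$$

Partition the rows into groups $G_1,\dots,G_h$ of size at most $q$, allowing empty groups. All boxes below are products of intervals $[a_k,b_k)$, where $b_k$ may be infinite.

**Procedure** $\mathrm{Split}(C,\gamma,U)$, for a box $C$, an integer $0\le\gamma\le h$ and a set $U\subseteq E$:

1. If $U=\varnothing$, stop. Otherwise, if $\gamma=h$, output $C$ and stop.
2. For each $k\in G_{\gamma+1}$, sort the values $u_k$, $u\in U$, with multiplicity. Cut $C$ in coordinate $k$ at the values of ranks $\lceil i|U|/B\rceil$, $i\in[B-1]$. This partitions $C$ into at most $B^q$ nonempty cells.
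3. For each cell $C'=\prod_k[a_k,b_k)$, define
$$U'=\{u\in U:u_k\le a_k\text{ for all }k\in G_{\gamma+1}\},$$
$$U''=\{u\in U:a_k<u_k<b_k\text{ for some }k\in G_{\gamma+1}\}.$$
Call $\mathrm{Split}(C',\gamma+1,U')$, an *advance*, and $\mathrm{Split}(C',\gamma,U'')$, a *refinement*.

**Proposition 4.1.** *The call $\mathrm{Split}(\mathbb R^m_+,0,E)$ outputs a decomposition of $Z$ with degree at most $4^{h-1}$ and size at most $4^{h-1}B^{q(2h-1)}$.*

*Proof.* In each coordinate cut in Step 2, at most $|U|/B$ values lie strictly inside the side of a cell. Hence

$$|U''|\le q|U|/B<|U|\,N^{-1/h}.$$

An advance does not enlarge $U$, so $U$ is empty after $h$ refinements. In particular, the procedure terminates.

Every call satisfies $v_k\ge u_k$ for all $v\in C$, $u\in U$ and $k\in G_1\cup\dots\cup G_\gamma$. An output box is therefore contained in $\mathcal K(u)$ for every $u\in U$. In Step 3, a point $u\in U\setminus(U'\cup U'')$ has $u_k\ge b_k$ for some $k$, so $\mathcal K(u)$ misses $C'$. By induction, the boxes output by a call have union $C\cap\bigcup_{u\in U}\mathcal K(u)$. For the initial call, this is $Z$.

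Record the sequence of advances and refinements leading to an output box. It has $h$ advances and at most $h-1$ refinements, and it ends with an advance. Padding it with refinements to length $2h-1$ shows that there are at most $\binom{2h-1}h\le4^{h-1}$ such sequences.

For a fixed sequence, an output box is determined by the cell chosen at each step. Thus at most $B^{q(2h-1)}$ boxes share a sequence. They are pairwise disjoint, because at the first step where two choices differ, they are different cells of one partition. Both bounds follow. ∎

### 4.2 The worst-case exponent

Let $\alpha(m,t)$ be the infimum of all $a$ such that $S_t(Z)=O(N^a)$ over all finite distributions on $\mathbb R^m_+$ and all $\epsilon\in(0,1)$. The implied constant may depend on $m$, $t$ and $a$.

**Theorem 4.2.** *Let $m\ge2$, $t\ge1$ and $h=1+\lfloor\log_4t\rfloor$. Then*

$$\max\Big\{1,\ \frac{\lfloor m/2\rfloor}{4\mathrm e\,h}\Big\}\ \le\ \alpha(m,t)\ \le\ 2\Big\lceil\frac mh\Big\rceil.\tag{4}$$

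*In particular, $\alpha(m,t)=\Theta(1+m/\log(2t))$, with absolute constants.*

*Moreover, let $a$ be the left-hand side of (4). For every $\epsilon\in(0,1/2]$, there is a sequence of instances that have complete classic variable-branching trees with $\ell\to\infty$ leaves and satisfy $S_t(Z)=\Omega(\ell^a)$.*

*Proof.* We have $4^{h-1}\le t<4^h$. Proposition 4.1 gives degree at most $t$ and size $O(N^{q(2h-1)/h})=O(N^{2q})$. This proves the upper bound.

Since $N\le\ell$, the last assertion implies the lower bound in (4). To prove that assertion, let $r=\lfloor m/2\rfloor$ and $L\to\infty$. If $a=1$, use $Z(r,L,1)$, for which $S_t\ge N=\ell$.

Otherwise $a=r/(4\mathrm eh)>1$, so $h\le r$ and we may use $Z(r,L,h)$. Proposition 2.3 gives $\ell\le(rL)^h$. Since $t^{1/h}<4$, Lemma 3.3 gives $d_t(r,h)\ge r/(4\mathrm e)=ha$. By Theorem 3.2,

$$S_t(Z(r,L,h))\ \ge\ 3^{-r}L^{ha}\ \ge\ 3^{-r}r^{-ha}\,\ell^a.\qquad∎$$

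**Remark 4.3.** Taking $s=1$ also gives $\alpha(m,t)\ge\lceil\lfloor m/2\rfloor/t\rceil$, which is stronger for small $t$. At the endpoint $t=1$, this matches the box partition of Kaplan et al. [9]; ties between coordinates are treated in [11, Section 2.4]. Hence $\alpha(m,1)=\lfloor m/2\rfloor$.

## 5 Branching into convex regions for a fixed objective

A solver working on one objective can prune by bound and need not build a complete tree. In this section, we show that convex regions can be costly in that setting too. Some restriction on node bounds is necessary, since otherwise the optimal value itself could be used as a cut.

Let $T=I$, so that $x=v$. For a convex region $Q$, let $\operatorname{box}(Q)$ be the product of its coordinate projections. Define

$$Z_Q=\{v\in Z\cap\operatorname{box}(Q):\ v\not\ge\xi^i\text{ whenever }Q\cap\mathcal K(\xi^i)=\varnothing\},$$

$$\beta(Q)=\inf\{c^\top v:\ v\in\mathcal X\cap Q\cap\operatorname{conv}Z_Q\}.$$

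The set $Z_Q$ is the projection of (1) and (2) after imposing the variable bounds of $Q$ and fixing every scenario whose status is constant on $Q$. Thus $\beta(Q)$ is at least the LP bound obtained with any cuts or further fixings valid for that system. These include the mixing inequalities [12] and the exact overlap-oriented fixing of [13]. A tree that branches on hyperplanes in the $v$ space produces convex regions as its leaves.

**Theorem 5.1.** *For all $r\ge2$, $L\ge1$ and $\epsilon\in(0,1/2]$, there is an instance of (CCP) with $T=I$, $2r+1$ rows, $3rL+2$ scenarios of unequal probabilities, and optimal value $1$, for which the following hold.*

1. *With at most one mixing inequality per row, dominance-based branching has a tree with $3rL+2$ leaves, each LP-infeasible or with LP bound at least $1$.*
2. *Every cover of $\{v\in\mathcal X:c^\top v<1\}$ by convex regions $Q$ with $\beta(Q)>0$ has at least $(L+1)^{r-1}$ members.*

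*Proof.* Put $m=2r+1$, $H=rL$ and $\kappa=H^2+H$. We minimize $v_m$ over

$$\mathcal X=\{v\in\mathbb R^m_+:\ v_m\le1,\ v_{2b-1}+v_{2b}\le2L\ \ \forall b\in[r]\}.$$

The nonzero scenarios are:

- *axis scenarios* $2j\,\mathbf e_k$, for $k\in[2r]$ and $j\in[L]$, each of weight $H$;
- *diagonal scenarios* $\eta^{b,j}=(2j-1)\mathbf e_{2b-1}+(2L-2j+1)\mathbf e_{2b}$, for $b\in[r]$ and $j\in[L]$, each of weight $1$;
- the scenario $\mathbf e_m$, of weight $1$.

The probability of a scenario is $\epsilon/\kappa$ times its weight. The total weight is $2H^2+H+1\le2\kappa$, and we put the remaining probability on $\mathbf 0$. A point $v\ge\mathbf 0$ lies in $Z$ exactly when it violates weight at most $\kappa$.

For $a\in\{0,\dots,L\}^r$, let $v^a\in\mathcal X$ equal $(2a_b,\ 2L-2a_b)$ in block $b$, with $v^a_m=0$. It violates $L$ axis scenarios in each block, all diagonal scenarios, and $\mathbf e_m$. Hence $v^a+\mathbf e_m$ is feasible and has objective value $1$. The first claim will show that this is optimal.

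*The dominance-based tree.* Let $z_{k,j}$ be the variable of $2j\,\mathbf e_k$. Add the mixing inequalities

$$v_k+2\sum_{j=1}^Lz_{k,j}\ge2L,\qquad k\in[2r].$$

Together with $v\in\mathcal X$, they force the axis variables of each block to sum to at least $L$.

Branch first on the variable of $\mathbf e_m$. Its $0$-branch has bound at least $1$. In its $1$-branch, branch on the diagonal scenarios in turn, always continuing in the $1$-branch. The last node requires weight at least $H^2+H+1>\kappa$ and is LP-infeasible.

In the $0$-branch of $\eta^{b,j}$, block $b$ must equal $(2j-1,\ 2L-2j+1)$. Branch there on $z_{2b-1,j}$ and, in its $1$-branch, on $z_{2b,L-j+1}$. Both $0$-branches are infeasible. When both variables equal $1$, dominance fixes $(L-j+1)+j=L+1$ axis variables of block $b$ to $1$. Counting $\mathbf e_m$, the weight is at least $H(H+1)+1>\kappa$, so this node is LP-infeasible too. In total, there are $3H+2$ leaves.

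*The lower bound.* We use a midpoint argument of the kind familiar from branch-and-bound lower bounds [6]. Suppose that a convex region $Q$ contains $v^a$ and $v^{a'}$, where $a$ and $a'$ differ in at least two blocks, say blocks $1$ and $2$. We show that $\beta(Q)\le0$.

Put $\lambda_b=\min\{a_b,a'_b\}$ and $\mu_b=\max\{a_b,a'_b\}$. Define two points, both with last coordinate $0$, as follows.

| | Block 1 | Block 2 | Other blocks |
|---|---|---|---|
| $v^+$ | $(2\lambda_1+2,\ 2L-2\lambda_1)$ | $(2\mu_2-2,\ 2L-2\mu_2)$ | as in $v^a$ |
| $v^-$ | $(2\mu_1-2,\ 2L-2\mu_1)$ | $(2\lambda_2+2,\ 2L-2\lambda_2)$ | as in $v^{a'}$ |

Both points lie between the componentwise minimum and maximum of $v^a$ and $v^{a'}$, and hence in $\operatorname{box}(Q)$. Also, $v^++v^-=v^a+v^{a'}$.

The point $v^+$ violates $L-1$ axis scenarios in block $1$, $L+1$ in block $2$, and $L$ in every other block. It satisfies $\eta^{1,\lambda_1+1}$. Its violated weight is thus at most $H^2+(H-1)+1=\kappa$, so $v^+\in Z$. By symmetry, $v^-\in Z$.

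Every scenario satisfied by $v^+$ or $v^-$ is satisfied somewhere on the segment $[v^a,v^{a'}]\subseteq Q$. For a scenario with at most one nonzero coordinate, an endpoint suffices. For $\eta^{b,j}$, satisfaction implies $2\lambda_b\le2j-1\le2\mu_b$, so some point of the segment agrees with $\eta^{b,j}$ in block $b$.

It follows that $v^+,v^-\in Z_Q$. Their midpoint lies in $\mathcal X\cap Q$ and has objective value $0$, so $\beta(Q)\le0$.

Consequently, if $\beta(Q)>0$, the vectors $a$ with $v^a\in Q$ differ pairwise in at most one position. They must all vary in the same position, so there are at most $L+1$ of them. All $(L+1)^r$ points $v^a$ must be covered, which proves the second claim. ∎

For $L=1$, the comparison is $3r+2$ leaves against $2^{r-1}$. For fixed $r$, it is $n$ leaves against $\Omega(n^{r-1})$.

## 6 Conclusion

We have determined, up to a constant factor in the exponent, the worst-case cost of limiting overlap in complete search trees with convex leaves and a fixed number of rows. Linear techniques cannot in general match the if-then constraints of Lv et al. [13] at comparable size, even when considerable overlap is tolerated. For a fixed objective and the node bounds of Section 5, replacing dominance-based branching by branching into convex regions can increase the tree size exponentially. These are worst-case results, and they are consistent with the computational gains reported in [13].

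The exact value of $\alpha(m,t)$ for $t\ge2$ remains open in general. So does a trade-off in $t$ for a fixed objective, since Theorem 5.1 holds however much the regions overlap.

## References

[1] J. L. Bentley. Multidimensional divide-and-conquer. *Commun. ACM*, 23:214–229, 1980.

[2] J. L. Bentley and H. A. Maurer. Efficient worst-case data structures for range searching. *Acta Inform.*, 13:155–168, 1980.

[3] B. Chazelle. Convex partitions of polyhedra: A lower bound and worst-case optimal algorithm. *SIAM J. Comput.*, 13:488–507, 1984.

[4] M.-S. Cheon, S. Ahmed, and F. Al-Khayyal. A branch-reduce-cut algorithm for the global optimization of probabilistically constrained linear programs. *Math. Program.*, 108:617–634, 2006.

[5] D. Dadush and S. Tiwari. On the complexity of branching proofs. arXiv:2006.04124, 2020.

[6] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Math. Program.*, 198:539–559, 2023.

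[7] H. Edelsbrunner and E. P. Mücke. Simulation of simplicity: A technique to cope with degenerate cases in geometric algorithms. *ACM Trans. Graph.*, 9:66–104, 1990.

[8] Y. Filmus, E. A. Hirsch, A. Riazanov, A. Smal, and M. Vinyals. Proving unsatisfiability with hitting formulas. arXiv:2302.06241, 2023.

[9] H. Kaplan, N. Rubin, M. Sharir, and E. Verbin. Efficient colored orthogonal range counting. *SIAM J. Comput.*, 38:982–1011, 2008.

[10] M. Karchmer, I. Newman, M. Saks, and A. Wigderson. Non-deterministic communication complexity with few witnesses. *J. Comput. Syst. Sci.*, 49:247–257, 1994.

[11] R. Lacour, K. Klamroth, and C. M. Fonseca. A box decomposition algorithm to compute the hypervolume indicator. arXiv:1510.01963, 2015.

[12] J. Luedtke, S. Ahmed, and G. L. Nemhauser. An integer programming approach for linear programs with probabilistic constraints. *Math. Program.*, 122:247–272, 2010.

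[13] W. Lv, W.-K. Chen, Y.-H. Dai, and X.-J. Tong. Exploiting overlap information in chance-constrained program with random right-hand side. arXiv:2406.10472, 2024.

[14] A. Prékopa. Dual method for the solution of a one-stage stochastic programming problem with random RHS obeying a discrete probability distribution. *Z. Oper. Res.*, 34:441–461, 1990.

[15] F. Qiu, S. Ahmed, S. S. Dey, and L. A. Wolsey. Covering linear programming with violations. *INFORMS J. Comput.*, 26:531–546, 2014.

[16] A. Ruszczyński. Probabilistic programming with discrete distributions and precedence constrained knapsack polyhedra. *Math. Program.*, 93:195–215, 2002.
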